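# Optimal Accuracy–Complexity Trade-offs for Bounded Degree Approximations of Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a directed information graph on $m$ processes can be approximated by a graph of bounded in-degree, for each integer exponent in the number of directed information evaluations. The only assumption is the greedy submodularity of Quinn, Pinar, and Kiyavash, with parameter $\alpha$. For each $q$ we give an algorithm that uses $O(m^{q+2})$ evaluations, and we prove that no algorithm using $o(m^{q+3})$ evaluations has a better ratio. For $\alpha>1$ and large in-degrees, this ratio is about $\alpha^q$ times the known greedy bound. We also determine the best ratio for connected approximations, where the previously stated bound fails in general. The same search gives rank-by-rank guarantees for the $r$ best approximations.

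## 1. Introduction

Neurons, genes, and markets evolve in time and influence one another. A directed information graph records these influences, with one node per process and an edge whenever the past of one process helps to predict another, given all the rest. Large graphs of this kind are hard to estimate and to read, so one often keeps only a few parents for each node. One may also ask that the result contain a directed spanning tree, so that influence can be traced through the whole network.

The best approximation with in-degree $K$ can be found from $O(m^{K+1})$ directed information values. Quinn, Pinar, and Kiyavash (2015), abbreviated QPK below, introduced a condition called greedy submodularity under which a cheaper search has a guarantee. Write
$$\beta_k:=1+\alpha+\dots+\alpha^{k-1},\qquad \beta_0:=0,$$
where $\alpha$ is the parameter of the condition. Their main bound (QPK, Theorems 14 and 16) says that $L\le K$ greedily chosen parents capture at least the fraction
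$$1-\exp(-L/\beta_K) \tag{1}$$
of the directed information of the best $K$ parents. This takes $O(m^2)$ evaluations. For $\alpha>1$, the fraction is exponentially small in $K$. This paper determines what can be guaranteed between the greedy and the exhaustive search.

### 1.1 Our Contributions

For each $q\in\{0,\dots,L-1\}$, we replace (1) by
$$\rho_q=1-\Big(1-\frac{\beta_q}{\beta_K}\Big)\Big(1-\frac1{\beta_{K-q}}\Big)^{L-q},$$
using $O(m^{q+2})$ evaluations. We prove that every larger ratio requires $\Omega(m^{q+3})$ evaluations. The lower bound holds for every $\alpha>0$, and it allows randomization and evaluations involving arbitrarily many processes.

For connected approximations, the supremum of the ratios achievable with $O(m^{q+2})$ evaluations is $\min\{\rho_q,\sigma\}$, where
$$\sigma:=1\ \text{ if }L=K,\qquad \sigma:=\frac{L\beta_L+\beta_{L-1}}{(L+1)\beta_K}\ \text{ if }L<K. \tag{2}$$
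QPK's Theorem 18 states the coefficient (1) for a connected algorithm with $O(m^3)$ evaluations. For $L=K$, we exceed that coefficient with $O(m^2)$ evaluations. With $O(m^3)$ evaluations we exceed it by a factor of about $\alpha$, when $\alpha>1$ and $K$ is large. For $L<K$, we show that the stated coefficient can be unattainable.

Finally, we return $r$ unconstrained approximations such that the $k$th is within the factor $\rho_q$ of the true $k$th best, for every $k\le r$.

### 1.2 Related Work

Optimal tree approximations go back to Chow and Liu (1968), and were extended to directed information graphs by Quinn, Kiyavash, and Coleman (2013). QPK treat higher in-degrees. We know of no later improvement of their bounds under their assumption. All references to their statements use the arXiv version.

The closest result in combinatorial optimization is due to Nemhauser and Wolsey (1978). For monotone submodular functions, they showed that enumerating $q$ elements and completing greedily has the best ratio possible at its order of complexity. Their ratio is $\rho_q$ with $\alpha=1$ and $L=K$. We take from them the use of partial enumeration and the method of hiding an optimal set. Their algorithmic argument relies on submodularity being preserved by conditioning, which is false for greedy submodularity (Example 1).

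Wang et al. (2016) proved the greedy ratio $\rho_0$, for $L=K$, under the stronger assumption of elemental curvature at most $\alpha$. The value $\rho_0$ is also implicit in QPK's proof, which adapts that of Nemhauser, Wolsey, and Fisher (1978). Smith and Thai (2017) give instance-dependent refinements. Other greedy bounds use the submodularity ratio (Das and Kempe, 2011; Bian et al., 2017), for which Harshaw et al. (2019) prove an oracle lower bound. Those results concern different classes of functions.

Our search uses two further known devices. Guessing the beginning of the greedy ordering of an optimal set is familiar from knapsack problems (Sviridenko, 2004). Allowing a bounded number of departures from a greedy rule is the limited discrepancy search of Harvey and Ginsberg (1995). To turn set functions into networks, we use the secret sharing scheme of Benaloh and Leichter (1988) and a standard linear coding construction.

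### 1.3 Paper Organization

Section 2 fixes notation, and Section 3 states the approximation problems. Section 4 gives the algorithms and their guarantees. Section 5 treats the $r$ best approximations. Section 6 counts evaluations and gives the matching lower bounds. Section 7 concludes. The longer proofs are in the appendices.

## 2. Notation and Information-Theoretic Definitions

- A *network* consists of $m$ finite-alphabet processes $\mathbf X_i=(X_{i,1},\dots,X_{i,n})$, indexed by $[m]:=\{1,\dots,m\}$. Let $V_i:=[m]\setminus\{i\}$. We write $S+x$ for $S\cup\{x\}$ and $z_+$ for $\max\{z,0\}$.

- The *value* of a parent set $S\subseteq V_i$ is the directed information
$$f_i(S):=\mathrm I(\mathbf X_S\to\mathbf X_i)=\sum_{t=1}^n \mathrm I(X_S^{t-1};X_{i,t}\mid X_i^{t-1}),$$
where a superscript $t-1$ denotes the past up to time $t-1$.

- The *gain* of $x$ given $S$ is
$$\Delta_i(x\mid S):=f_i(S+x)-f_i(S)=\mathrm I(\mathbf X_x\to\mathbf X_i\,\|\,\mathbf X_S)\ge0.$$
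Thus $f_i$ is monotone and $f_i(\emptyset)=0$. To *rank* elements given $S$ is to sort them by decreasing gain, with ties going to the smaller index.

- An *evaluation* returns $f_i(S)$ for a chosen pair $(i,S)$. A causally conditioned directed information is a difference of two such values.

- A network is *strictly causal* if, for each $t$, the variables $X_{1,t},\dots,X_{m,t}$ are independent given the past of all processes.

## 3. Bounded In-Degree Approximations

A graph with parent sets $A(1),\dots,A(m)$ induces the distribution $\prod_i P_{\mathbf X_i\|\mathbf X_{A(i)}}$. Minimizing the Kullback–Leibler divergence from the true distribution to the induced one is equivalent to maximizing the *score* $\sum_i f_i(A(i))$ (QPK, Theorem 5).

Let $\mathcal G_K$ be the class of graphs in which every node has $K$ parents. Let $\widetilde{\mathcal G}_K$ be the class of graphs that contain a directed spanning tree, in which the root has no parents and every other node has $K$. Denote the largest scores in these classes by $\mathrm{OPT}_K$ and $\widetilde{\mathrm{OPT}}_K$.

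Throughout, $1\le L\le K\le m-1$ and $0\le q\le L-1$. In the *unconstrained problem*, an algorithm returns a graph in $\mathcal G_L$, which is compared with $\mathrm{OPT}_K$. In the *connected problem*, it returns a graph in $\widetilde{\mathcal G}_L$, which is compared with $\widetilde{\mathrm{OPT}}_K$.

## 4. Near-Optimal Bounded In-Degree Approximations

### 4.1 Greedy Submodularity

The *greedy order* of $W\subseteq V_i$ is the sequence $w_1,\dots,w_{|W|}$ in which $w_k$ is the highest-ranked remaining element of $W$ given $\{w_1,\dots,w_{k-1}\}$.

**Definition 1** (QPK, Definition 11). A network is *$\alpha$-greedily-submodular* if, for every $i$, the greedy order of every $W\subseteq V_i$ satisfies
$$\Delta_i(w_k\mid\{w_1,\dots,w_{k-1}\})\le\alpha\,\Delta_i(w_{k-1}\mid\{w_1,\dots,w_{k-2}\}),\qquad 2\le k\le|W|.$$

The index range printed in QPK is shifted by one. Their proofs use all consecutive pairs, as written here.

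**Assumption 1.** The network is $\alpha$-greedily-submodular, with $\alpha>0$.

The assumption need not survive when a parent is fixed in advance.

**Example 1.** Fix distinct $a_1,\dots,a_K\in V_i$. Let $\ell(S)$ be the largest $\ell$ with $\{a_1,\dots,a_\ell\}\subseteq S$, and let $f_i(S)=\beta_{\ell(S)}/\beta_K$. The greedy order of $W$ begins with $a_1,\dots,a_{\ell(W)}$, with gains $1/\beta_K,\alpha/\beta_K,\dots$, and all later gains are zero. So Definition 1 holds. Now let $K\ge3$ and fix $a_3$ as a parent. The next two greedy gains are $1/\beta_K$ and $(\alpha+\alpha^2)/\beta_K$, whose ratio exceeds $\alpha$.

Our bounds are built from the factors
$$\lambda_k:=1-\frac1{\beta_{K-k}}=\frac{\alpha\beta_{K-k-1}}{\beta_{K-k}},\qquad 0\le k\le K-1. \tag{3}$$
They satisfy $1>\lambda_0>\dots>\lambda_{K-1}=0$. The product telescopes to give $1-\prod_{k<\ell}\lambda_k=\beta_\ell/\beta_K$ for $\ell\le K$. Define
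$$\rho_q(\ell):=1-\prod_{k=0}^{\ell-1}\lambda_{\min\{k,q\}},\qquad \ell\ge0.$$
Then $\rho_q(\ell)\le\beta_\ell/\beta_K$ for $\ell\le K$, and
$$\rho_q=\rho_q(L)=\frac{\beta_q+\alpha^q\sum_{k=0}^{L-q-1}\lambda_q^k}{\beta_K}. \tag{4}$$
Moreover,
$$1-e^{-L/\beta_K}<\rho_0<\rho_1<\dots<\rho_{L-1}=\beta_L/\beta_K. \tag{5}$$
The two ends of (5) are the coefficients of QPK's Theorem 14 and Corollary 15.

### 4.2 A Greedy Search That Skips Candidates

Algorithm 1 may pass over the highest-ranked candidates, but it then removes them from the rest of that branch. The selected parents therefore stay in greedy order relative to all remaining candidates, which avoids the difficulty in Example 1. Skips are free during the first $q$ selections. After that, a branch may skip at most $T$ candidates in total, where $T\ge0$ is an integer.

> **Algorithm 1. Search$(S,U,b)$**, for target $i$ and parameters $L,q$
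>
> 1. If $|S|=L$, return.
> 2. For every $j\in V_i\setminus S$, evaluate $f_i(S+j)$ and add $S+j$ to $\mathcal F_i$.
> 3. Rank $U$ given $S$ as $x_1,\dots,x_{|U|}$.
> 4. For $p=1,\dots,|U|$:
>    - Set $b'\gets b$ if $|S|<q$, and $b'\gets b-(p-1)$ otherwise.
>    - If $b'\ge0$, call Search$(S+x_p,\{x_{p+1},\dots,x_{|U|}\},b')$.

Let $\mathcal F_i$ be the family produced by Search$(\emptyset,V_i,T)$, starting from the empty family. The algorithm uses neither $\alpha$ nor $K$.

The next lemma is the basis of all our guarantees. For any parent set $A$, the search either follows $A$ for $L$ steps or finds many good substitutes.

**Lemma 2.** Under Assumption 1, let $A\subseteq V_i$ with $|A|=K$. At least one of the following holds.

**(a)** $\mathcal F_i$ contains an $L$-element subset of $A$ of value at least $(\beta_L/\beta_K)f_i(A)$. Every $j\in V_i$ lies in a member of $\mathcal F_i$ of value at least $(\beta_{L-1}/\beta_K)f_i(A)$.

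**(b)** $\mathcal F_i$ contains $T+1$ distinct $L$-element sets, each of value at least $\rho_qf_i(A)$, whose union has at least $L+T$ elements. Every $j\in V_i$ lies in a member of $\mathcal F_i$ of value at least $\rho_q(L-1)f_i(A)$.

See Appendix A for the proof.

### 4.3 The Unconstrained Problem

> **Algorithm 2. SkipGeneral$(L,q)$**
>
> 1. For each $i$, compute $\mathcal F_i$ with $T=0$.
> 2. For each $i$, return an $L$-element set $B(i)\in\mathcal F_i$ of largest value.

**Theorem 3.** Under Assumption 1, Algorithm 2 satisfies
$$f_i(B(i))\ge\rho_q\max_{A\subseteq V_i,\,|A|=K}f_i(A)$$
for every $i$. Its score is therefore at least $\rho_q\,\mathrm{OPT}_K$.

*Proof.* Apply Lemma 2 to a maximizer $A$, and use $\beta_L/\beta_K\ge\rho_q$. ∎

Fix $\alpha>1$ and $q$, and let $L=K\to\infty$. By (4), $\rho_q\sim\alpha^qK/\beta_K$, whereas (1) is asymptotic to $K/\beta_K$. The table gives the coefficients for $\alpha=2$.

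| | Bound (1) | $\rho_0$ | $\rho_1$ | $\rho_2$ | $\rho_3$ |
|---|---|---|---|---|---|
| Evaluations | $O(m^2)$ | $O(m^2)$ | $O(m^3)$ | $O(m^4)$ | $O(m^5)$ |
| $L=K=4$ | 0.234 | 0.241 | 0.412 | 0.644 | 1 |
| $L=K=8$ | 0.031 | 0.031 | 0.058 | 0.102 | 0.175 |

### 4.4 Finding Connected Graphs

Like QPK, we reduce the problem to a maximum weight directed spanning tree (Edmonds, 1967). Here all the edges into a node receive their weights from a single search.

> **Algorithm 3. SkipConnected$(L,q,T)$**
>
> 1. For each $i$, compute $\mathcal F_i$.
> 2. For $j\ne i$, let $B(i,j)$ be a member of $\mathcal F_i$ of largest value among those containing $j$. Give the edge $j\to i$ the weight $f_i(B(i,j))$.
> 3. Find a maximum weight directed spanning tree, over all choices of root.
> 4. For each tree edge $j\to i$, give node $i$ the parents $B(i,j)$, extended arbitrarily to size $L$.

The set $B(i,j)$ exists because $\mathcal F_i$ contains all singletons.

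**Theorem 4.** Under Assumption 1, Algorithm 3 returns a graph in $\widetilde{\mathcal G}_L$ with score at least $\min\{\tau,\sigma\}\,\widetilde{\mathrm{OPT}}_K$, where $\sigma$ is given by (2) and
$$\tau:=\rho_q-\frac{\rho_q-\rho_q(L-1)}{L+T+1}\ \ge\ \Big(1-\frac1{L+T+1}\Big)\rho_q .$$

The proof, in Appendix B, makes no edge-by-edge comparison with the optimum. It shows that only one node in each of certain large groups needs to give up a parent to connect the graph.

For $L=K$ and $q=0$, the ratio exceeds (1) once $T$ is large enough in terms of $\alpha$ and $K$. For $\alpha=2$, $L=K=4$, $q=1$ and $T=0$, it is about $0.393$. The coefficient stated by QPK at the same $O(m^3)$ cost is about $0.234$.

The term $\sigma$ cannot be avoided by any amount of computation.

**Proposition 5.** Let $L<K$, and let $m>K$ be a multiple of $L+1$. There is a strictly causal network satisfying Assumption 1, with $\widetilde{\mathrm{OPT}}_K>0$, for which
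$$\widetilde{\mathrm{OPT}}_L\le\frac{m}{m-1}\,\sigma\,\widetilde{\mathrm{OPT}}_K.$$

See Appendix C for the proof.

**Remark 6.** For $\alpha=1$, $L=1$, $K=2$ and $m=4$, this coefficient is $1/3<1-e^{-1/2}$. So Theorem 18 of QPK does not hold as stated. Since $1-e^{-x}\ge x-x^2/2$, it also fails for $\alpha=1$ and any $L$, when $K>L^2(L+1)/2$ and $m$ is large. Its proof applies the greedy bound after fixing a parent, which is the step that Example 1 rules out. QPK's unconstrained bounds are unaffected.

## 5. Best $r$ Bounded In-Degree Approximations

QPK describe a greedy method for listing $r$ approximations, without a guarantee. The skip budget provides one.

**Theorem 7.** Under Assumption 1, let $L=K$, $1\le r\le|\mathcal G_K|$ and $T=r-1$. Let $\mathcal H$ consist of the graphs in $\mathcal G_K$ whose $i$th parent set lies in $\mathcal F_i$ for every $i$. Then $|\mathcal H|\ge r$. For each $k\le r$, the $k$th largest score in $\mathcal H$ is at least $\rho_q$ times the $k$th largest score in $\mathcal G_K$.

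*Proof.* Take $k$ best graphs in $\mathcal G_K$. If all their parent sets satisfy Lemma 2(a), then these graphs lie in $\mathcal H$, because $L=K$.

Otherwise one of them, $G$, has a parent set satisfying (b). Replace that set by each of its $r$ substitutes in turn. Replace every other parent set of $G$ by one $K$-element set supplied by Lemma 2. This gives $r$ distinct graphs in $\mathcal H$, each with at least $\rho_q$ times the score of $G$. ∎

Listing the best graphs in $\mathcal H$ requires no further evaluations.

## 6. Complexity

### 6.1 The Proposed Algorithms

**Proposition 8.** Computing $\mathcal F_1,\dots,\mathcal F_m$ takes at most
$$L\binom{L+T-1}{T}m^{q+2}\le L^{T+1}m^{q+2}$$
evaluations, each involving at most $L+1$ processes.

*Proof.* Fix a target and a size $d\le L-1$. A call with $|S|=d$ is determined by the $d$ numbers $p-1$ chosen on the way to it. The first $\min\{d,q\}$ of them can be chosen in at most $m^q$ ways. The others are at most $L-1$ nonnegative integers with sum at most $T$, which gives at most $\binom{L+T-1}{T}$ choices. Each call makes fewer than $m$ evaluations. Sum over $d$ and over targets. ∎

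For fixed $q$ and $T$, the count is polynomial in both $m$ and $L$.

### 6.2 Lower Bounds for All Algorithms

In this subsection $\alpha$, $K$ and $L$ are fixed and $m$ grows. An algorithm accesses the network only through evaluations, and it may be adaptive and randomized. Its cost is the largest number of evaluations it makes. It *achieves ratio $\rho$* if, for all large $m$ and all networks satisfying Assumption 1, its expected score is at least $\rho$ times the relevant optimum.

**Theorem 9.** For either the unconstrained or the connected problem, an algorithm that achieves a ratio $\rho>\rho_q$ has cost $\Omega(m^{q+3})$.

See Appendix D for the proof. Combining the upper and lower bounds gives our main result.

**Theorem 10.** Let $\alpha>0$, $1\le L\le K$ and $0\le q\le L-1$. The supremum of the ratios achievable at cost $O(m^{q+2})$ is

- $\rho_q$ for the unconstrained problem, where it is attained;
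- $\min\{\rho_q,\sigma\}$ for the connected problem.

Both values are unchanged if cost $o(m^{q+3})$ is allowed.

*Proof.* Achievability follows from Theorems 3 and 4 and Proposition 8, with $T$ an arbitrarily large constant. Theorem 9 excludes ratios above $\rho_q$. For $L<K$, Proposition 5 excludes connected ratios above $\sigma$. ∎

To interpret this for $\alpha>1$, set
$$\bar\rho_q:=\frac{\beta_q+(L-q)\alpha^q}{\beta_K}.$$
By (4) and Bernoulli's inequality,
$$\Big(1-\frac{L-q}{\beta_{K-q}}\Big)\bar\rho_q\le\rho_q\le\bar\rho_q. \tag{6}$$
For $L=K$ and $d=K-q$,
$$\bar\rho_q=\frac{\alpha^q(1+d(\alpha-1))-1}{\alpha^K-1}\le(1+d(\alpha-1))\,\alpha^{-d}.$$
The right side tends to zero as $d$ grows. Hence a fixed ratio $\rho>0$ requires cost $\Omega(m^{K-C})$ for all large $K$, where $C$ depends only on $\alpha$ and $\rho$. This exponent is within an additive constant of that of exhaustive search.

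The networks used for Theorem 9 have dependent initial states, which Assumption 1 permits. For algorithms that use only low-dimensional statistics, a nearly equal bound holds without such dependence.

**Proposition 11.** Let $\alpha\ge1$. Consider an algorithm for either problem that evaluates only sets of size bounded independently of $m$. If it achieves a ratio $\rho>\bar\rho_q$ on strictly causal networks satisfying Assumption 1, then its cost is $\Omega(m^{q+3})$.

See Appendix E for the proof. By (6), $\bar\rho_q/\rho_q\to1$ as $K-q\to\infty$, for fixed $\alpha>1$.

## 7. Conclusion

Under greedy submodularity, the best ratio at cost $O(m^{q+2})$ is $\rho_q$. Requiring connectivity does not lower this threshold when $L=K$, and caps it at $\sigma$ when $L<K$. We have not determined whether the connected supremum is always attained at that cost. The lower bounds count evaluations and use alphabets that grow with $m$, so special families, such as Gaussian autoregressive networks, may admit better guarantees.

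## Appendix A. Proof of Lemma 2

We omit the subscript $i$. Say that a call Search$(S,U,b)$ *retains* $A$ if $A\subseteq S\cup U$. If also $|S|<L$, then $A\setminus S$ is a nonempty subset of $U$.

**Lemma 12.** Suppose that a call with $|S|<L$ retains $A$. Let $a$ be the highest-ranked element of $A\setminus S$, and let $x\in U$ be $a$ or an element ranked above $a$. Then the call that selects $x$, if it is made, retains $A$. For every integer $0\le k\le|A\cap S|$,
$$f(A)-f(S+x)\le\lambda_k\,\big(f(A)-f(S)\big). \tag{7}$$

*Proof.* All elements of $A\setminus(S+x)$ are ranked below $x$, so they remain candidates.

Let $s_1,\dots,s_d$ be the elements of $S$ in order of selection. When $s_e$ was selected, only elements ranked below it stayed in the candidate set. So $s_e$ outranks every element of $\{s_{e+1},\dots,s_d\}\cup U$, given $\{s_1,\dots,s_{e-1}\}$. The greedy order of $S\cup A$ therefore begins with $s_1,\dots,s_d,a$.

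From $a$ onward this order has $|A\setminus S|\le K-k$ elements. By Assumption 1, each gain is at most $\alpha$ times the one before. Thus
$$f(A)-f(S)\le f(S\cup A)-f(S)\le\beta_{K-k}\,\Delta(a\mid S)\le\beta_{K-k}\,\Delta(x\mid S).$$
Rearranging gives (7). ∎

*Proof of Lemma 2.* Let $a_1,\dots,a_K$ be the greedy order of $A$, and let $A_d:=\{a_1,\dots,a_d\}$. Put $U_0:=V_i$. For $0\le d<L$, let $D_d$ be the set of elements of $U_d$ ranked above $a_{d+1}$ given $A_d$, and put
$$U_{d+1}:=U_d\setminus(D_d+a_{d+1}).$$
Thus $D_d$ is the set that must be skipped to select $a_{d+1}$. These sets are pairwise disjoint. They are also disjoint from $A$, by the definition of the greedy order.

*Case 1: $\sum_{d=q}^{L-1}|D_d|\le T$.* The budget allows the branch through $(A_d,U_d)$ for $d=0,\dots,L$, so $A_L\in\mathcal F$. Apply (7) with $k=d$ at $A_d$. This gives
$$f(A_\ell)\ge\Big(1-\prod_{d<\ell}\lambda_d\Big)f(A)=\frac{\beta_\ell}{\beta_K}f(A),\qquad \ell\le L.$$
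If $j\in A_{L-1}$, then $j\in A_L$. Otherwise line 2 puts $A_{L-1}+j$ in $\mathcal F$. Monotonicity now gives (a).

*Case 2: $\sum_{d=q}^{L-1}|D_d|>T$.* List $D_q,D_{q+1},\dots,D_{L-1}$ one after another, each in rank order. Let $y_0,\dots,y_T$ be the first $T+1$ entries.

Fix $e\in\{0,\dots,T\}$, and suppose $y_e\in D_d$. Consider the branch that selects $a_1,\dots,a_d$, then $y_e$, and afterwards always the highest-ranked candidate. The skips charged to its budget are exactly $y_0,\dots,y_{e-1}$, so the budget suffices. By Lemma 12, the branch retains $A$ at every step. In particular, it has a candidate available until it reaches an $L$-element set $B_e\in\mathcal F$.

After $s$ selections, the branch holds at least $\min\{s,d\}\ge\min\{s,q\}$ elements of $A$. Apply (7) with $k=\min\{s,q\}$ at each step. The first $\ell$ selections then have value at least $\rho_q(\ell)f(A)$, for each $\ell\le L$.

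The set $B_e$ contains $y_e$ and none of $y_0,\dots,y_{e-1}$. Hence $B_0,\dots,B_T$ are distinct. Their union contains the $L+T$ elements of $B_T\cup\{y_0,\dots,y_{T-1}\}$.

Finally, let $B'$ consist of the first $L-1$ selections of $B_0$. If $j\in B'$, then $j\in B_0$. Otherwise $B'+j\in\mathcal F$. This gives (b). ∎

## Appendix B. Proof of Theorem 4

The output lies in $\widetilde{\mathcal G}_L$. By monotonicity, its score is at least the weight of the tree found in line 3. So it suffices to exhibit one spanning tree of large weight.

Take an optimal graph in $\widetilde{\mathcal G}_K$, with root $i_0$ and parent sets $A(i)$. Write $u_i:=f_i(A(i))$ and $u(C):=\sum_{i\in C}u_i$. Give each $i\ne i_0$ a type, (a) or (b), according to an alternative of Lemma 2 that holds for $A(i)$. For type (a), let $N(i)$ be the $L$-element subset of $A(i)$ in the lemma. For type (b), let $N(i)$ be the union of the $T+1$ sets. The lemma gives these lower bounds on the weight of $j\to i$:

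| | $j\in N(i)$ | any $j\ne i$ |
|---|---|---|
| $i$ of either type | $\rho_q\,u_i$ | $\rho_q(L-1)\,u_i$ |
| $i$ of type (a) | $(\beta_L/\beta_K)\,u_i$ | $(\beta_{L-1}/\beta_K)\,u_i$ |

Let $H$ be the directed graph with edges $j\to i$ for $i\ne i_0$ and $j\in N(i)$. Consider the strongly connected components of $H$ that no edge enters from outside. One is $\{i_0\}$. Call the others $C_1,\dots,C_h$, and choose $v_k\in C_k$ minimizing $u_i$ over $C_k$.

Every node is reachable in $H$ from $\{i_0,v_1,\dots,v_h\}$. Hence $H$ contains a spanning forest directed away from these roots. Adding the edges $i_0\to v_k$ makes it a directed spanning tree.

A node $i\ne i_0$ outside all the $C_k$ has an incoming tree edge of weight at least $\rho_qu_i\ge\tau u_i$. Now fix $C=C_k$ and $v=v_k$. We have $u_v\le u(C)/|C|$, and $N(i)\subseteq C\setminus\{i\}$ for every $i\in C$. We bound the total weight of the tree edges that end in $C$.

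*Some node of $C$ has type (b).* Then $|C|\ge L+T+1$, and the total is at least
$$\rho_q\,u(C)-\big(\rho_q-\rho_q(L-1)\big)u_v\ge\tau\,u(C).$$

*All nodes of $C$ have type (a), and $L<K$.* Then $|C|\ge L+1$, and the total is at least
$$\frac{\beta_L\,u(C)-(\beta_L-\beta_{L-1})u_v}{\beta_K}\ge\sigma\,u(C).$$

*All nodes of $C$ have type (a), and $L=K$.* Then $A(i)=N(i)\subseteq C$ for all $i\in C$. So $C$ is unreachable from $i_0$ in the optimal graph, which is impossible.

Summing over the components and the remaining nodes, the tree has weight at least $\min\{\tau,\sigma\}\sum_iu_i$. ∎

## Appendix C. Proof of Proposition 5

We first show how to build networks with prescribed directed informations.

**Lemma 13.** For $i\in[m]$, let $g_i$ be a monotone function on the subsets of $V_i$, with $g_i(\emptyset)=0$.

**(i)** If all $g_i$ take values in $[0,1]$, there is a network with $n=2$ and $f_i=g_i$ for every $i$, measured in bits.

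**(ii)** Suppose each $g_i$ is a finite sum of terms $w\,(|S\cap U|-k)_+$, with $w\in[0,1]$, $U\subseteq V_i$ and integer $0\le k<|U|$. Then there is a strictly causal network with $n=2$ and $f_i=c\,g_i$ for every $i$, where $c>0$ depends only on $m$.

*Proof.* For $n=2$, we have $f_i(S)=\mathrm I(X_{S,1};X_{i,2}\mid X_{i,1})$. Both constructions consist of independent blocks, each assigned to a target. A block assigned to $i$ contributes one coordinate to $X_{i,2}$ and some coordinates to variables $X_{j,1}$ with $j\ne i$. By independence, $f_i(S)$ is a sum over the blocks assigned to $i$. Each block contributes the mutual information between its time-2 coordinate and its time-1 coordinates held by $S$.

(i) Let $0=c_0<c_1<\dots<c_N$ be the values of $g_i$. Block $k$, for $1\le k\le N$, has a bit $Z$ of entropy $c_k-c_{k-1}$ as its time-2 coordinate. For each $U$ with $g_i(U)\ge c_k$, give one bit to each member of $U$. These bits are uniform subject to having sum $Z$ modulo 2. Given $Z$, the bits for different sets $U$ are independent.

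If $g_i(S)\ge c_k$, the bits for $U=S$ determine $Z$. Otherwise, by monotonicity, $S$ contains none of these sets $U$, and the bits it holds are independent of $Z$. Therefore
$$f_i(S)=\sum_{k\ge1:\ c_k\le g_i(S)}(c_k-c_{k-1})=g_i(S).$$

(ii) Let $P$ be the least prime with $P\ge m$. Use one block for each term. Give the members of $U$ independent uniform symbols $z_j\in\mathbb F_P$. Let $\Gamma$ be a Vandermonde matrix with $|U|-k$ rows and with columns indexed by $U$, using distinct evaluation points. The time-2 coordinate is $\Gamma z$ with probability $w$ and an erasure symbol otherwise, as decided by an independent coin.

Any $e$ columns of $\Gamma$ have rank $\min\{e,|U|-k\}$. So the block contributes
$$w\big(\operatorname{rank}\Gamma-\operatorname{rank}\Gamma_{U\setminus S}\big)\log_2P=w\,(|S\cap U|-k)_+\log_2P,$$
where $\Gamma_{U\setminus S}$ consists of the columns in $U\setminus S$. The time-1 variables are independent, and the time-2 variables are independent given them. ∎

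*Proof of Proposition 5.* Partition $[m]$ into groups of size $L+1$. For each $i$, choose a list of $K$ distinct elements of $V_i$ that starts with the other $L$ members of its group. For $i\ne1$, make the list contain node 1, which is possible because $K>L$.

Give node $i$ the function of Example 1 for its list $a_1,\dots,a_K$. This function equals
$$\sum_{\ell=1}^K\frac{\alpha^{\ell-1}}{\beta_K}\big(|S\cap\{a_1,\dots,a_\ell\}|-(\ell-1)\big)_+.$$
By Lemma 13(ii), a strictly causal network realizes these functions up to a common factor, which we ignore. It satisfies Assumption 1 by Example 1.

Taking node 1 as the root and the lists as parent sets shows that $\widetilde{\mathrm{OPT}}_K=m-1$. In any graph of $\widetilde{\mathcal G}_L$, each group contains either the root or a node with a parent outside the group. That node misses one of the first $L$ entries of its list, so its parent set has value at most $\beta_{L-1}/\beta_K$. Every other parent set has value at most $\beta_L/\beta_K$. Summing over the groups gives $\widetilde{\mathrm{OPT}}_L\le\sigma m$. ∎

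## Appendix D. Proof of Theorem 9

If $q=K-1$, then $L=K$ and $\rho_q=1$, so no larger ratio is achievable. Assume $q\le K-2$, so that $0<\lambda_q<1$. Since $\rho_q(M)\to1$ as $M\to\infty$, we can fix $M\ge L$ such that $\theta:=\rho_q(M)$ satisfies $\rho\theta>\rho_q$. The choice does not depend on $m$.

**The functions.** Let $A\subseteq V_i$ with $|A|=K$. For $S\subseteq V_i$, write $s=|S|$ and $a=|S\cap A|$, and define
$$R(S):=\prod_{k=0}^{s-1}\lambda_{\min\{k,q\}}\ \prod_{k=q+1}^{a-1}\frac{\lambda_k}{\lambda_q},\qquad g_A(S):=\min\{1-R(S),\theta\}.$$
Also let $g_0(S):=\min\{\rho_q(s),\theta\}$, which does not depend on $A$.

The second product is at most 1, and it is empty when $a\le q+1$. When $s\ge M$, both $g_A(S)$ and $g_0(S)$ equal $\theta$. Hence
$$g_A(S)=g_0(S)\quad\text{unless } |S|\le M\text{ and }|S\cap A|\ge q+2. \tag{8}$$
Also $g_A(\emptyset)=0$, and $g_A(A)=\theta$ because $\lambda_{K-1}=0$.

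**Greedy submodularity.** For $x\notin S$, define the *level*
$$h(x\mid S):=\begin{cases}a,&\text{if }x\in A\text{ and }a>q,\\ \min\{s,q\},&\text{otherwise.}\end{cases} \tag{9}$$
It lies in $\{0,\dots,K-1\}$. Directly from the definitions, for distinct $x,y\notin S$,
$$R(S+x)=\lambda_{h(x\mid S)}R(S),\qquad h(y\mid S+x)\le h(y\mid S)+1. \tag{10}$$
In particular, $g_A$ is monotone.

Suppose a greedy order selects $S$, then $x$, then $y$. If $g_A(S+x)=\theta$, the gain of $y$ is zero and there is nothing to check.

Otherwise $g_A(S+y)\le g_A(S+x)<\theta$. So $g_A=1-R$ on each of $S$, $S+x$ and $S+y$, and $R$ is positive there. Put $h:=h(x\mid S)$. Then $h\le K-2$, since $R(S+x)>0$. Because the $\lambda_k$ strictly decrease, (10) gives $h(y\mid S)\le h$, and hence $h(y\mid S+x)\le h+1$. Using (3),
$$g_A(S+x+y)-g_A(S+x)\le\frac{\lambda_hR(S)}{\beta_{K-h-1}}=\frac{\alpha R(S)}{\beta_{K-h}}=\alpha\big(g_A(S+x)-g_A(S)\big).$$
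Thus the inequality of Definition 1 holds, however ties are broken.

**The random network.** Choose $K$-element sets $A(i)\subseteq V_i$ independently and uniformly. By Lemma 13(i), there is a network with $f_i=g_{A(i)}$ for every $i$. It satisfies Assumption 1, and $\mathrm{OPT}_K=\theta m$.

To bound the connected optimum, choose $\pi(i)$ uniformly from $A(i)$. The $\pi(i)$ are independent and uniform on $V_i$. The expected number of cycles of $\pi$ is therefore
$$\sum_{k=2}^m\frac{m(m-1)\cdots(m-k+1)}{k\,(m-1)^k}\le\sum_{k=2}^m\frac2k\le2\ln m.$$
Mark one node on each cycle, and make one marked node the root. Give the other marked nodes any $K$ parents that include the root. Give each unmarked node $i$ the parents $A(i)$. Iterating $\pi$ from any node reaches a marked node, so this graph lies in $\widetilde{\mathcal G}_K$. Consequently, both optima have expectation at least
$$\theta\,(m-2\ln m). \tag{11}$$

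**What the algorithm can learn.** Suppose the algorithm has cost $Q$. Let it also evaluate the parent sets that it returns, for a total of at most $Q+m$ evaluations.

Call an evaluation $(i,S)$ *revealing* if $|S|\le M$ and $|S\cap A(i)|\ge q+2$. By a union bound over the $(q+2)$-element subsets of $S$, a fixed evaluation is revealing with probability at most
$$p:=\Big(\frac{MK}{m-1}\Big)^{q+2}.$$

Fix a target $i$ and a real number $N>0$. Condition on the algorithm's random choices and on all $A(j)$ with $j\ne i$. Consider the run in which evaluations at target $i$ are answered by $g_0$. The sets evaluated in this run do not depend on $A(i)$. By (8), the true run agrees with it up to and including the choice of the first revealing evaluation at $i$. So the probability that one of the first $\lfloor N\rfloor$ evaluations at $i$ in the true run is revealing is at most $Np$.

In any true run, at most $(Q+m)/N$ targets receive more than $N$ evaluations. The expected number of targets with a revealing evaluation is thus at most
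$$\frac{Q+m}{N}+mNp=2\sqrt{m(Q+m)p},\qquad\text{for } N=\sqrt{\frac{Q+m}{mp}}.$$
Each such target contributes at most 1 to the score. By (8), each other target contributes at most $\rho_q(L)=\rho_q$.

Averaging the algorithm's guarantee over the random network and using (11),
$$\rho\theta\,(m-2\ln m)\le\rho_q\,m+2\sqrt{m(Q+m)p}. \tag{12}$$
Since $\rho\theta>\rho_q$, this forces $Q+m=\Omega(m/p)=\Omega(m^{q+3})$. Hence $Q=\Omega(m^{q+3})$. ∎

## Appendix E. Proof of Proposition 11

Let $M\ge L$ bound the size of the evaluated sets. With $s=|S|$ and $a=|S\cap A|$, define
$$\beta_K\,g_A(S):=s+\sum_{k=1}^{q}(\alpha^k-\alpha^{k-1})(s-k)_++\sum_{k=q+1}^{K-1}(\alpha^k-\alpha^{k-1})(a-k)_+.$$
Define $g_0$ by omitting the last sum. Since $\alpha\ge1$, Lemma 13(ii) realizes any family $g_{A(1)},\dots,g_{A(m)}$ by a strictly causal network, up to a factor that depends only on $m$.

The gain of $x$ given $S$ is $\alpha^{h(x\mid S)}/\beta_K$, with $h$ as in (9). Adding an element raises each level by at most one. So if a greedy order selects $S$, $x$, $y$ in turn, then
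$$\Delta(y\mid S+x)\le\alpha\,\Delta(y\mid S)\le\alpha\,\Delta(x\mid S).$$
Hence Assumption 1 holds.

Since $h(x\mid S)\le|S|$, every set of size at most $K$ has value at most 1. Equality of level and size holds when $S+x\subseteq A$, so $g_A(A)=1$. Moreover, $g_A(S)=g_0(S)$ when $a\le q+1$, and $g_0=\bar\rho_q$ on $L$-element sets. Thus (8) holds for every set that the algorithm evaluates.

The last two steps of Appendix D now give (12), with $\theta=1$ and with $\bar\rho_q$ in place of $\rho_q$. Since $\rho>\bar\rho_q$, the cost is $\Omega(m^{q+3})$. ∎
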